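# Sinkhorn Flow in the Uniform Norm: Universality and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn flow of Karimi, Hsieh and Krause reduces the marginal error of entropic optimal transport at rate $1/t$ in relative entropy. We determine how much of this guarantee survives when the error is the sup norm of the log density ratio. If the initial potential is within $R$ of an optimal one, the worst-case error of the flow is $(1+o(1))\,R\sqrt{24/(\pi^3t)}$. We also find the exact constant for every step-size. The best constant step-size is $1/2$, whereas the worst-case error of the classical Sinkhorn algorithm equals $2R$ at every iteration. The lower bounds rest on a universality theorem: Sinkhorn maps can simulate any nonexpansive map that has a fixed point. Our constants are therefore also the sharp ones for averaged nonexpansive iterations in normed spaces. Finally, a single Gaussian example attains the worst-case order for all step-sizes at once, and shows that momentum cannot do better than $1/n$.

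## 1 Introduction

Entropic optimal transport is a standard tool for coupling two distributions, with applications from generative modeling to trajectory inference. Its usual solver, the *Sinkhorn algorithm*, keeps one marginal exact and gradually corrects the other. A basic question is how fast this second marginal approaches its target.

Viewing the algorithm as mirror descent gives an $O(1/n)$ rate in relative entropy (Léger, 2021; Aubin-Frankowski et al., 2022). Karimi et al. (2023) used this view to introduce *$\gamma$-Sinkhorn*, which allows other step-sizes, and its continuous-time limit, the *Sinkhorn flow*. Their Theorem 3.2 gives the flow a $1/t$ rate whose constant depends only on the initial distance to the solution. Later work adds momentum (Srinivasan and Jiang, 2025) and stochastic coordinate updates (Lee et al., 2026). For the classical algorithm, Wang (2026) proves a sharp rate in $\ell_1$ and He (2026) gives iteration lower bounds in $\ell_1$.

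These error measures say little about rare events. The Hilbert metric does give uniform control (Franklin and Lorenz, 1989), but it needs a bounded cost, and its rate deteriorates exponentially as the regularization decreases.

Here we ask whether a guarantee depending only on the initial distance can be made *uniform*. A bound $\delta$ on the log density ratio means that every event has the correct probability up to a factor $e^{\pm\delta}$. This is also the norm in which Karimi et al. carry out their stochastic analysis. We answer the question up to a factor $1+o(1)$, and find that the flow and the classical algorithm behave very differently.

Our contributions are as follows.

- We show that every nonexpansive map with a fixed point, in any finite-dimensional norm, is approximately conjugate to a Sinkhorn map (Theorem 1). Hence $\gamma$-Sinkhorn has exactly the same worst case as a general averaged iteration.

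- We compute this worst case asymptotically for the flow, for constant step-sizes and for vanishing step-sizes (Theorem 2). For each step-size below one, and for the flow, the constant is strictly smaller than the one given by the general bound of Cominetti et al. (2014).

- We exhibit one smooth initial potential, for Gaussian marginals and quadratic cost on the line, from which the classical algorithm makes no uniform progress. From the same start the flow converges at order exactly $t^{-1/2}$, and no momentum scheme beats $1/n$ (Theorem 3).

## 2 Background on Averaged Iterations

**§ The Krasnosel'skii–Mann scheme.** Let $E$ be a normed space and $0\in K\subset E$. Let $T:K\to E$ be *nonexpansive*, that is, 1-Lipschitz, with $T0=0$. Given step-sizes $\gamma_k\in(0,1]$, consider points $v_0,\dots,v_n\in K$ with

$$v_{k+1}=(1-\gamma_k)v_k+\gamma_kTv_k. \tag{KM}$$

By the triangle inequality, both $\|v_k\|$ and the residual $\|v_k-Tv_k\|$ are nonincreasing. For a given schedule, define

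$$\mathcal K_n=\sup\|v_n-Tv_n\|,\qquad \tau_n=\sum_{k<n}\gamma_k,\qquad \Gamma_n=\sum_{k<n}\gamma_k(1-\gamma_k).$$

The supremum is over all $E,K,T$ and all such sequences with $\|v_0\|\le1$.

**§ Known bounds.** Extending a result of Baillon and Bruck (1996), Cominetti et al. (2014) proved that if $T$ maps a convex set $K$ into itself, then

$$\|v_n-Tv_n\|\le \frac{\operatorname{diam}K}{\sqrt{\pi\Gamma_n}}. \tag{1}$$

Bravo et al. (2019) treat the continuous-time analogue. Following Baillon and Bruck (1992), Bravo and Cominetti (2018) described the exact worst case through a recursion of transport problems. They deduced that $1/\sqrt\pi$ is the best constant valid for all schedules, using step-sizes close to one. Bravo et al. (2022) study the optimal plans in this recursion.

The step-size $1/2$ has received special attention in this literature. We recall its limiting constant from there and claim no priority for that value. We know of no earlier determination of the limit for a general step-size or in continuous time.

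## 3 Uniform Convergence of Sinkhorn Flows

Section 3.1 writes $\gamma$-Sinkhorn in the form (KM). Section 3.2 proves a converse, and Section 3.3 gives the exact rates. Proofs are in Appendix B.

### 3.1 Background: $\gamma$-Sinkhorn as an Averaged Iteration

Let $\mu,\nu$ be probability measures on standard Borel spaces $\mathcal X,\mathcal Y$. Let

$$dP^\star=e^{f^\star\oplus g^\star-c/\varepsilon}\,d(\mu\otimes\nu)$$

be their entropic optimal coupling. To a potential $g$ we associate the coupling $P$ of the same form with first marginal $\mu$, and the *marginal error* $\xi=\log(dP_{\mathcal Y}/d\nu)$. The schemes of Karimi et al. are

$$g^{k+1}=g^k-\gamma_k\xi^k\qquad\text{and}\qquad \tfrac{d}{dt}g^t=-\xi^t .$$

Taking $\gamma_k\equiv1$ gives the classical algorithm.

Suppose that $u=g-g^\star$ is bounded, and let $(X,Y)\sim P^\star$. Then $dP/dP^\star=e^{u(y)}/\mathbb E[e^{u(Y)}\mid X=x]$. Consequently $\xi=u-S(u)$, where

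$$S(u)(y)=-\log\mathbb E\Big[\frac1{\mathbb E[e^{u(Y)}\mid X]}\,\Big|\,Y=y\Big]. \tag{2}$$

The *Sinkhorn map* $S$ fixes $0$, preserves order and commutes with adding constants. It is therefore nonexpansive on $L^\infty(\nu)$. Thus $\gamma$-Sinkhorn is (KM) for $T=S$, and the flow $\dot u=S(u)-u$ is well posed in $L^\infty(\nu)$.

We choose the additive constant in $g^\star$ so that

$$R:=\|u^0\|_\infty=\tfrac12\operatorname{osc}(u^0),$$

where $\operatorname{osc}$ is the essential supremum minus the essential infimum. For $g^0=0$ and a bounded cost, $R\le\operatorname{osc}(c)/(2\varepsilon)$. Any other start can be reduced to $g^0=0$ by absorbing $g^0$ into the cost.

**Definition 1.** For a given schedule, $\mathcal E_n$ is the supremum of $\|\xi^n\|_\infty/R$ over all problems and initial potentials with $0<R<\infty$. Likewise, $\mathcal E(t)$ is the supremum of $\|\xi^t\|_\infty/R$ for the flow.

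### 3.2 Sinkhorn Simulates *Arbitrary* Nonexpansive Maps

The map $S$ has much more structure than nonexpansiveness. It is a mirror descent step, and its derivative is a reversible, positive semidefinite Markov operator. The next theorem shows that this structure does not help in the uniform norm.

**Theorem 1.** *Let $E$ be a finite-dimensional normed space, let $K\subset E$ be compact with $0\in K$, and let $T:K\to E$ be nonexpansive with $T0=0$. For every $\delta\in(0,1)$ there are a strictly positive coupling $P^\star$ of two uniform measures on finite sets, a number $\varepsilon>0$, and a linear map $J:E\to\mathbb R^{\mathcal Y}$ such that*

$$(1-\delta)\|v\|\le\|Jv\|_\infty=\tfrac12\operatorname{osc}(Jv)\le\|v\|\qquad(v\in E),$$

$$\|\varepsilon S(Jv/\varepsilon)-JTv\|_\infty\le\delta\qquad(v\in K).$$

The proof starts from the classical min–max representation of nonexpansive maps (see Akian et al., 2018). The obstacle is that both conditional laws in (2) must come from one coupling. We overcome it by stacking layers of rapidly decreasing mass, so that each layer reads its heavier neighbor and has almost no effect on it.

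**Corollary 1.** *For every schedule and every $n$, we have $\mathcal E_n=\mathcal K_n$. For the constant step-size $t/n\le1$, we have $|\mathcal E(t)-\mathcal E_n|\le4t^2/n$. Both suprema in Definition 1 are unchanged if restricted to finite problems with uniform marginals.*

### 3.3 Exact Rates for the Flow and the $\gamma$-Sinkhorn Iterates

For $\gamma\in(0,1)$, let $D_\gamma$ take the value $j\gamma$ with probability $\gamma(1-\gamma)^{j-1}$, for $j\ge1$. Let $D_0$ be exponential with mean one. Writing $Q_\gamma$ for the quantile function of $D_\gamma$, set

$$\sigma_\gamma^2=\int_0^1\big(Q_\gamma(p)-Q_\gamma(1-p)\big)^2\,dp. \tag{3}$$

By the rearrangement inequality, this is the largest value of $\mathbb E(D-D')^2$ over all couplings of two copies of $D_\gamma$.

**Theorem 2.** *If $\gamma_k\to\gamma\in[0,1)$ and $\tau_n\to\infty$, then*

$$\lim_{n\to\infty}\sqrt{\tau_n}\;\mathcal E_n=\lim_{n\to\infty}\sqrt{\tau_n}\;\mathcal K_n=\sqrt{\frac{8}{\pi\sigma_\gamma^2}}.$$

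*For the Sinkhorn flow,*

$$\lim_{t\to\infty}\sqrt t\;\mathcal E(t)=\sqrt{\frac{24}{\pi^3}}.$$

**Corollary 2.** *For a constant step-size $\gamma\in[1/2,1)$,*

$$\mathcal E_n\sim\frac{2}{\sqrt{\pi\gamma(1-\gamma)(2-\gamma)\,n}}.$$

*Among all constant step-sizes in $(0,1)$, the limit of $\sqrt n\,\mathcal E_n$ is uniquely minimized at $\gamma=1/2$, where it equals $\sqrt{32/(3\pi)}$.*

**§ Where the constant comes from.** Each iterate is an average of $T$ over earlier iterates, with a random delay distributed approximately as $D_\gamma$. Comparing two iterates amounts to following two such histories backward until they meet. They meet fastest, to leading order, when their delays are coupled in opposite order. For the flow, the difference of the delays is then logistic, with variance $\sigma_0^2=\pi^2/3$.

The resulting constant is about $0.880$, while (1) gives $2/\sqrt\pi\approx1.128$. For a *linear* nonexpansive $T$, the residual of the flow is $\sum_j(p_j-p_{j-1})T^jv_0$ with Poisson$(t)$ weights $p_j$. Its constant is therefore at most $\sqrt{2/\pi}\approx0.798$. So no linearization of the Sinkhorn flow attains its worst case.

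*Remark.* The finite hard instances depend on the horizon, and so does their value of $R$. Their large errors sit on sets of very small mass. Theorem 2 is thus consistent with the $1/t$ rate in relative entropy, and with geometric convergence for each fixed bounded cost.

## 4 Extension to a Fixed Gaussian Problem and to Momentum

If we give up the exact constant, one familiar problem serves for all horizons and all methods. Call a sequence of potentials a *span method* if

$$g^{k+1}\in g^0+\operatorname{span}\{\xi^0,\dots,\xi^k\}.$$

The coefficients may depend on the problem in any way. This covers $\gamma$-Sinkhorn, as well as heavy-ball, Nesterov and Anderson updates of the potential.

**Theorem 3.** *Let $\mu=\nu=\mathcal N(0,1)$, $c(x,y)=\frac12(x-y)^2$, and $\varepsilon,R>0$. There is a smooth $g^0$ with $\frac12\operatorname{osc}(g^0-g^\star)=R$ such that the following hold.*

1. *For every schedule in $(0,1]$ and every $n$,*
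$$\frac{2R}{\sqrt{1+12\Gamma_n}}\le\|\xi^n\|_\infty\le\frac{2R}{\max\{1,\sqrt{\pi\Gamma_n}\}}.$$
*In particular, the classical algorithm has $\|\xi^n\|_\infty=2R$ for all $n$.*
2. *The flow satisfies the same bounds with $t$ in place of $\Gamma_n$.*
3. *Every span method satisfies $\|\xi^n\|_\infty\ge2R/(n+1)$ for all $n$.*

The proof, in Appendix C, finds a shift operator in the Gaussian tails. Shifts are standard hard examples for fixed-point iterations (Cominetti et al., 2014; Contreras and Cominetti, 2023).

The order in part 3 is optimal. Indeed, the anchored scheme

$$g^{k+1}=\tfrac{2}{k+2}\,g^0+\tfrac{k}{k+2}\,(g^k-\xi^k)$$

is Halpern's iteration for $S$, whose residual is $O(R/n)$ in any normed space (Sabach and Shtern, 2017; Contreras and Cominetti, 2023).

*Remark.* The proof also shows that $\operatorname{osc}(g^n-g^\star)=2R$ for all $\gamma$-Sinkhorn iterates. If $\Gamma_n\to\infty$, any uniform limit point of $g^n-g^\star$ is a fixed point of $S$, hence constant by uniqueness of the potentials. So there is no such limit point. The precompactness required in Assumption B.1 of Karimi et al. can therefore fail for Gaussian marginals, even without noise.

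## 5 Conclusions and future work

The convergence guarantee of the Sinkhorn flow can be made uniform, at the rate $t^{-1/2}$ and with the constant $\sqrt{24/\pi^3}$, and no better. No guarantee of this kind holds for the classical algorithm, so damping has a provable benefit even with exact updates. Two questions remain open here: whether a non-convergent schedule can beat the step-size $1/2$ asymptotically, and how many points a finite problem needs in order to approach the worst case.

## A Background

### A.1 The Backward Chain

We use the Markov chain description of (KM) from Cominetti et al. (2014) and Bravo and Cominetti (2018).

Given $\gamma_0,\dots,\gamma_{n-1}$, put $\gamma_k=\gamma_0$ for $k<0$ and $\gamma_k=\gamma_{n-1}$ for $k\ge n$. Extend $\tau_k$ to $k\in\mathbb Z$ by $\tau_{k+1}-\tau_k=\gamma_k$. Define probability measures $w_m$ on $\{i\in\mathbb Z:i<m\}$ by

$$w_m(i)=\gamma_i\prod_{i<l<m}(1-\gamma_l).$$

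Put $\bar v_i=Tv_i$ for $i\ge0$ and $\bar v_i=v_0$ for $i<0$. Induction in (KM) gives

$$v_m=\sum_{i<m}w_m(i)\,\bar v_i\qquad(0\le m\le n+1). \tag{A.1}$$

If $I\sim w_m$, then $\mathbb P(I\le i)=\prod_{i<l<m}(1-\gamma_l)$ for $i<m$. The *delay* $D=\tau_m-\tau_I$ equals $\sum_{i<m}\gamma_i\mathbf 1_{I\le i}$. Hence

$$\mathbb ED=1,\qquad \mathbb P(D\ge x)\le e^{1-x}. \tag{A.2}$$

Suppose the step-sizes tend uniformly to $\gamma$ on a window before $m$ whose $\tau$-length tends to infinity. The same product formula then shows that $D$ converges in law to $D_\gamma$.

A *coupled pair* is a Markov chain $(I_k,I_k')$ whose transition from $(m,m')$ is a coupling of $w_m$ and $w_{m'}$. Its *gap* $H_k=\tau_{I_k'}-\tau_{I_k}$ has increments $\Delta=D-D'$. By (A.2), the gap is a martingale, and the conditional second and third absolute moments of $\Delta$ are bounded by an absolute constant $C_0$. Also $\tau_{I_k}+k$ is a martingale, so Chebyshev's inequality gives

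$$\mathbb P\big(|\tau_{I_k}-\tau_{I_0}+k|\ge x\big)\le Ck/x^2. \tag{A.3}$$

### A.2 A Gaussian Test Function

Let $G(x,b)=\operatorname{erf}(x/\sqrt{2b})$, so that $G_b=\frac12G_{xx}$. The function $G(\cdot,b)$ is odd and increasing. On $x\ge0$ it is concave and at most $x\sqrt{2/(\pi b)}$. Moreover,

$$|G_{xxx}|\le Cb^{-3/2},\qquad |G_{xx}|\le C|x|b^{-3/2},\qquad |G_{bb}|\le Cb^{-2}.$$

Let $\Delta$ be centered with $\mathbb E|\Delta|^3\le C_0$. For $b\ge1$ and bounded $\beta\ge0$, Taylor's formula gives, uniformly in $x$,

$$\mathbb E\,G(x+\Delta,b)-G(x,b+\beta)=\tfrac12(\mathbb E\Delta^2-\beta)\,G_{xx}(x,b)+O(b^{-3/2}). \tag{A.4}$$

## B Proofs of Section 3

### B.1 Results about Simulation

**Proof of Theorem 1.** Fix $r\ge1$ with $\|v\|\le r$ on $K$, and a small $\eta>0$. Choose a finite symmetric subset $\Phi$ of the dual unit ball such that

$$|v|:=\max_{\varphi\in\Phi}\varphi(v)\ge(1-\eta)\|v\|\qquad(v\in E).$$

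Let $Z\subset K$ be a finite $\eta$-net containing $0$.

*Step 1: a min–max formula.* For $z\in Z$ and $\varphi,\psi\in\Phi$, put

$$A(z,\varphi)=\|z\|+\varphi(Tz),\qquad B(z,\psi)=|z|+\psi(z).$$

Both are nonnegative, since $\|Tz\|\le\|z\|$ and $\Phi$ is symmetric. Also $\min_zA(z,\varphi)=0$ and $\min_\psi B(z,\psi)=0$. For $v\in K$, define

$$T_\varphi(v)=\min_z\Big\{A(z,\varphi)+\max_\psi\big[\psi(v)-B(z,\psi)\big]\Big\}=\min_z\big\{\varphi(Tz)+|v-z|+\|z\|-|z|\big\}.$$

Every term of the last minimum is at least $\varphi(Tz)+\|v-z\|-2r\eta\ge\varphi(Tv)-2r\eta$. A net point within $\eta$ of $v$ gives a term at most $\varphi(Tv)+2\eta+r\eta$. Thus

$$|T_\varphi(v)-\varphi(Tv)|\le3r\eta. \tag{B.1}$$

*Step 2: the problem.* Fix an integer $L\ge1$, and set $a_l=l/L$ and $M=3r$. Let

$$\mathcal X=\{0,\dots,L\}\times Z,\qquad \mathcal Y=\{0,\dots,L\}\times\Phi,\qquad (Jv)(l,\varphi)=a_l\varphi(v).$$

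Then $\|Jv\|_\infty=\frac12\operatorname{osc}(Jv)=|v|$, which gives the first claim for $\eta\le\delta$. Define

$$c\big((l,z),(l,\varphi)\big)=2lM+a_lA(z,\varphi)\qquad(0\le l\le L),$$

$$c\big((l,z),(l-1,\psi)\big)=(2l-1)M+a_lB(z,\psi)\qquad(1\le l\le L),$$

and let all other entries equal $(2L+1)M$. The law $P^\star\propto e^{-c/\varepsilon}$ is the entropic optimal coupling of its own marginals.

The row minima of $c$ are $c_{\mathcal X}(l,z)=(2l-1)M$ for $l\ge1$, and $0$ for $l=0$. The column minima are $c_{\mathcal Y}(l,\varphi)=2lM$.

*Step 3: its Sinkhorn map.* We have $P^\star(y\mid x)\propto e^{-(c(x,y)-c_{\mathcal X}(x))/\varepsilon}$, with normalizer in $[1,|\mathcal Y|]$. The analogous statement holds for $P^\star(x\mid y)$. Replace each sum in (2) by its largest term. This shows that $\varepsilon S(Jv/\varepsilon)(y)$ is within $\varepsilon\log(|\mathcal X||\mathcal Y|)$ of

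$$\min_x\big\{m(x)+c(x,y)-c_{\mathcal Y}(y)\big\},\qquad m(x):=\max_{y'}\big\{Jv(y')-c(x,y')+c_{\mathcal X}(x)\big\}. \tag{B.2}$$

For $v\in K$, both $Jv$ and $m$ take values in $[-r,r]$. An entry that exceeds the relevant row or column minimum by at least $M>2r$ therefore cannot attain the extremum.

It follows that $m(0,z)=0$, and that for $l\ge1$,

$$m(l,z)=\max_\psi\big[a_{l-1}\psi(v)-a_lB(z,\psi)\big].$$

For the same reason, only rows of layer $l$ matter in the minimum at $y=(l,\varphi)$. This minimum is thus within $r/L$ of $a_lT_\varphi(v)$. With (B.1), we obtain

$$\|\varepsilon S(Jv/\varepsilon)-JTv\|_\infty\le3r\eta+r/L+\varepsilon\log(|\mathcal X||\mathcal Y|).$$

Choose $\eta$, then $L$, then $\varepsilon$ to make this at most $\delta/2$.

*Step 4: uniform marginals.* Multiplying the entries of $P^\star$ by factors in $[e^{-\kappa},e^{\kappa}]$ changes $S$ by at most $4\kappa$, uniformly. At an extra error of $\delta/2$, we may therefore assume that the entries are positive multiples of $1/N$ for some integer $N$.

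Split each $x$ into $N\mu(x)$ copies and each $y$ into $N\nu(y)$ copies. Spread $P^\star(x,y)$ evenly over the pairs of copies. Both marginals are now uniform, and $S$ acts as before on functions that agree across copies. Extend $Jv$ to be such a function. ∎

**Proof of Corollary 1.** Section 3.1 gives $\mathcal E_n\le\mathcal K_n$. Conversely, take a sequence (KM) with $0<\|v_0\|\le1$. Apply Theorem 1 to $K=\{0,v_0,\dots,v_n\}$, inside the span of $K\cup T(K)$.

Start from $u^0=Jv_0/\varepsilon$, so that $0<R\le1/\varepsilon$. Since $\varepsilon S(\cdot/\varepsilon)$ is nonexpansive, induction gives $\|\varepsilon u^k-Jv_k\|_\infty\le k\delta$. Hence

$$\|\xi^n\|_\infty/R\ge\varepsilon\|\xi^n\|_\infty\ge(1-\delta)\|v_n-Tv_n\|-(2n+1)\delta.$$

Letting $\delta\to0$ proves $\mathcal E_n=\mathcal K_n$, using only finite problems with uniform marginals.

The flow satisfies $u^t=e^{-t}u^0+\int_0^te^{s-t}S(u^s)\,ds$, so $\|u^t\|_\infty\le R$ by Gronwall's lemma. Its velocity is therefore bounded by $2R$ and is $4R$-Lipschitz in time. An Euler step of size $\gamma=t/n$ has local error at most $2R\gamma^2$ and is nonexpansive. After $n$ steps the potentials differ by at most $2Rt^2/n$, and the marginal errors by at most $4Rt^2/n$. This holds for every problem, which proves the remaining claims. ∎

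### B.2 Results about the Exact Rate

We prove a statement that also allows the schedule to depend on the horizon.

**Proposition B.1.** *Fix $\gamma\in[0,1)$. Consider a sequence of finite schedules $(\gamma_k)_{0\le k<n}$ along which $\tau:=\tau_n\to\infty$ and, for every $\delta\in(0,1)$,*

$$\max\{|\gamma_k-\gamma|:\tau_k\ge\delta\tau\}\to0.$$

*Then $\sqrt\tau\,\mathcal K_n\to\sqrt{8/(\pi\sigma_\gamma^2)}$.*

**Proof of the upper bound.** Since $\|v_k\|\le1$, we may restart the iteration after an initial time $o(\tau)$. We may therefore assume that $\sup_{k\in\mathbb Z}|\gamma_k-\gamma|\to0$ and that $\gamma_k\le\bar\gamma<1$. Fix $0<s<\sigma_\gamma$. The constants $C,C_1,c_1$ below may depend on $s,\gamma,\bar\gamma$.

*Step 1: the coupling.* For $m<m'$, let $x=\tau_{m'}-\tau_m$ and $\theta=\prod_{m\le l<m'}(1-\gamma_l)$. Then

$$w_{m'}=\theta w_m+(1-\theta)\tilde w,$$

where $\tilde w$ is a probability measure on $\{m,\dots,m'-1\}$. Moreover,

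$$1-\theta\le x,\qquad e^{-x/(1-\bar\gamma)}\le\theta\le e^{-x}.$$

With probability $\theta$, move both chains to one index drawn from $w_m$. Otherwise, draw from $w_m$ and $\tilde w$ using opposite quantiles. Once the chains meet, they move together. The gap is then a nonnegative martingale absorbed at $0$.

There is an $x_0$ such that, far enough along the sequence of schedules,

$$\mathbb E\Delta^2\ge s^2\quad\text{whenever }x\ge x_0. \tag{B.3}$$

Indeed, suppose that $x\to\infty$ and $\sup_k|\gamma_k-\gamma|\to0$. Then $\theta\to0$, and the delays drawn from $w_m$ and $\tilde w$ both converge in law to $D_\gamma$. Their quantile functions converge almost everywhere, so Fatou's lemma gives $\liminf\mathbb E\Delta^2\ge\sigma_\gamma^2$.

*Step 2: a rough survival bound.* We claim that, from any initial gap $x$ and for all large $N$,

$$\sum_{k=1}^N\mathbb P(H_k>0)\le Cx\sqrt N,\qquad \mathbb P(H_N>0)\le\frac{Cx}{\sqrt N}. \tag{B.4}$$

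Put $\rho=\sqrt N$. Let $q(y)=y(4\rho-y)$ on $[0,2\rho]$, and $q(y)=4\rho^2$ for $y>2\rho$. Since $q$ is concave and $0$ is absorbing, both $q(H_k)$ and $\mathbf 1_{H_k>0}$ are supermartingales. Their conditional expected decreases satisfy the following bounds.

- If $0<H_k<x_0$, the indicator decreases by at least $e^{-x_0/(1-\bar\gamma)}$.
- If $x_0\le H_k\le\rho$, then $q(H_k)$ decreases by at least $\mathbb E[\Delta^2;|\Delta|\le\rho]\ge s^2-C_0/\rho\ge s^2/2$.

Summing over $k$, for some $c_1>0$,

$$c_1\sum_{k\ge1}\mathbb P(0<H_k\le\rho)\le\mathbb E\,q(H_1)+\mathbb P(H_1>0)\le(4\rho+1)x.$$

Markov's inequality gives $\mathbb P(H_k>\rho)\le x/\rho$. This proves the first bound in (B.4). The second follows because $\mathbb P(H_k>0)$ is nonincreasing.

*Step 3: the sharp survival bound.* Start from $(n,n+1)$, so that the initial gap is $h=\gamma_n$. Fix a small $\eta>0$, and set

$$N=\lfloor(1-2\eta)\tau\rfloor,\qquad N'=N+\lfloor\eta\tau\rfloor,\qquad b_k=s^2(N-k)+\eta^2\tau.$$

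Apply (A.4) with $\beta=s^2$. If $H_k\ge x_0$, its main term is nonpositive by (B.3). If $0<H_k<x_0$, that term is $O(b_{k+1}^{-3/2})$. If $H_k=0$, the increment is exactly zero. Thus, for $k<N$,

$$\mathbb E\,G(H_{k+1},b_{k+1})-\mathbb E\,G(H_k,b_k)\le C(\eta^2\tau)^{-3/2}\,\mathbb P(H_k>0).$$

Sum from $k=1$, and use $\mathbb EH_1=h$ together with (B.4):

$$\mathbb E\,G(H_N,\eta^2\tau)\le h\sqrt{\frac2{\pi b_1}}+O_\eta(h/\tau). \tag{B.5}$$

Next apply (B.4) from time $N$. For a constant $C_1$ independent of $\eta$,

$$\mathbb P(H_{N'}>0\mid I_N,I_N')\le\min\Big\{1,\frac{C_1H_N}{\sqrt{\eta\tau}}\Big\}\le\frac{G(H_N,\eta^2\tau)}{e_\eta}, \tag{B.6}$$

where $e_\eta=\operatorname{erf}\big(1/(C_1\sqrt{2\eta})\big)$. The last inequality holds because $G(\cdot,\eta^2\tau)$ is increasing and concave on $[0,\infty)$, vanishes at $0$, and equals $e_\eta$ at $\sqrt{\eta\tau}/C_1$.

*Step 4: the residual.* By (A.1),

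$$h\,\|v_n-Tv_n\|=\|v_{n+1}-v_n\|\le\mathbb E\|\bar v_{I_1}-\bar v_{I_1'}\|.$$

By (A.1) and nonexpansiveness, the process $\|\bar v_{I_k}-\bar v_{I_k'}\|$, $k\ge1$, is a submartingale up to the first time that $I_k<0$. It is bounded by $2\cdot\mathbf 1_{H_k>0}$. Stopping at that time or at $N'$, whichever comes first, gives

$$h\,\|v_n-Tv_n\|\le2\,\mathbb P(H_{N'}>0)+2\,\mathbb P(H_1>0,\ I_{N'}<0).$$

The event $\{H_1>0\}$ has probability $h$, and conditioning on it does not change the law of $(I_k)$. Since $N'\le(1-\eta)\tau$, (A.3) bounds the last term by $O_\eta(h/\tau)$. Combining this with (B.5) and (B.6),

$$\limsup\sqrt\tau\,\mathcal K_n\le\frac{2}{e_\eta}\sqrt{\frac{2}{\pi s^2(1-2\eta)}}.$$

Let $\eta\to0$, so that $e_\eta\to1$. Then let $s\uparrow\sigma_\gamma$. ∎

**Proof of the lower bound.** Fix $a>0$, and let $n'$ be the first index with $\tau_{n'}\ge\tau+a\sqrt\tau$.

*Step 1: an extremal map.* This step adapts the construction of Bravo and Cominetti (2018). Identify all negative indices with a single point $*$. For $m\ge0$, regard $w_m$ as a measure on $\{*,0,\dots,m-1\}$. Define recursively

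$$d(*,m)=1,\qquad d(m,m')=W_d(w_m,w_{m'})\qquad(0\le m,m'\le n'),$$

where $W_d$ is the optimal transport cost for $d$.

Suppose $d$ is a metric bounded by one on $\{*,0,\dots,k-1\}$. Then $W_d$ is a metric bounded by one on the distinct measures $w_0,\dots,w_k$. Adding a point at distance one from all others preserves the triangle inequality. By induction, $d$ is a metric bounded by one on $\{*,0,\dots,n'\}$.

Let $E$ be the space of signed measures on this set, with the norm

$$\|\lambda\|=\sup\Big\{\sum_i\lambda(i)f(i):\ |f|\le1,\ \ |f(i)-f(j)|\le2d(i,j)\Big\}.$$

Every probability measure has norm one. By Kantorovich duality, the distance between two probability measures is $2W_d$. Here the constraint $|f|\le1$ costs nothing, since a function of oscillation at most $2$ can be centered.

Put $v_m=w_m$, let $Tv_m$ be the point mass at $m$, and let $T0=0$. Then $T$ is an isometry on $\{0,v_0,\dots,v_{n'}\}$, and (KM) holds. Since residuals are nonincreasing,

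$$\mathcal K_n\ge\|v_n-Tv_n\|\ge\frac{\|v_{n'}-v_n\|}{\tau_{n'}-\tau}\ge\frac{2\,d(n,n')}{a\sqrt\tau+1}. \tag{B.7}$$

*Step 2: the distance as a probability.* Run a coupled pair on $\mathbb Z$ from $(n,n')$. Use couplings optimal for $d$ until the first time that one of the indices is negative, and arbitrary couplings afterward. Up to this bounded time, $d(I_k,I_k')$ is a martingale. Hence $d(n,n')$ is the probability of the event $\mathcal A$ that exactly one index is negative at that time.

*Step 3: no coupling closes the gap faster.* Fix $s>\sigma_\gamma$ and a small $\eta>0$. Far enough along the sequence of schedules,

$$\mathbb E\Delta^2\le s^2\quad\text{for every coupling of }w_m,w_{m'}\text{ with }\tau_m,\tau_{m'}\ge\eta\tau/2. \tag{B.8}$$

Indeed, every subsequential limit of the pair of delays is a coupling of two copies of $D_\gamma$. Second moments converge by (A.2), so the maximality of (3) gives the claim.

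Let $N_1=\lfloor(1-\eta)\tau\rfloor$ and $N_2=\lceil(1+\eta)\tau\rceil$. Set $\beta_k=s^2$ for $k<N_1$, and $\beta_k=C_0$ for $N_1\le k<N_2$. Define

$$b_k=\eta\tau+\sum_{j=k}^{N_2-1}\beta_j.$$

For large $\tau$ we have $b_0\le(s^2+C\eta)\tau$, with $C$ an absolute constant.

Let $\zeta$ be the first $k$ at which one of the following holds:

1. $H_k\le0$;
2. $I_k<0$;
3. $k<N_1$ and $\tau_{I_k}<\eta\tau/2$;
4. $k=N_2$ and $I_k\ge0$.

Then $\zeta\le N_2$. Before time $\zeta$ we have $H_k>0$ and, by (B.8), $\mathbb E\Delta^2\le\beta_k$. The main term in (A.4) is therefore nonnegative. Summing up to $\zeta$,

$$\mathbb E\,G(H_\zeta,b_\zeta)\ge G(a\sqrt\tau,b_0)-O_\eta(\tau^{-1/2}). \tag{B.9}$$

We now bound the left side from above. Conditions 3 and 4 have probability $o(1)$, by (A.3) at times $N_1$ and $N_2$ and the monotonicity of $I_k$. Under condition 1, $G(H_\zeta,b_\zeta)\le0$.

It remains to consider $I_\zeta<0$ and $H_\zeta>0$. If $I_\zeta'\ge0$, then $\mathcal A$ occurs, and we use $G\le1$. If $I_\zeta'<0$, then $H_\zeta$ is at most the last delay of $(I_k)$. By (A.2), the first $N_2$ delays are all at most $\tau^{1/4}$ with probability $1-o(1)$. On that event, $G(H_\zeta,b_\zeta)\le G(\tau^{1/4},\eta\tau)=o(1)$.

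The left side of (B.9) is thus at most $\mathbb P(\mathcal A)+o(1)$. Therefore

$$\liminf d(n,n')\ge\operatorname{erf}\Big(\frac a{\sqrt{2(s^2+C\eta)}}\Big).$$

Let $\eta\to0$ and $s\downarrow\sigma_\gamma$. By (B.7),

$$\liminf\sqrt\tau\,\mathcal K_n\ge\frac2a\operatorname{erf}\Big(\frac a{\sqrt2\,\sigma_\gamma}\Big).$$

As $a\to0$, the right side tends to $\sqrt{8/(\pi\sigma_\gamma^2)}$. ∎

**Proof of Theorem 2.** The first statement follows from Proposition B.1 and Corollary 1.

For the flow, take $n=\lceil t^3\rceil$ steps of size $t/n$. Corollary 1 gives $|\mathcal E(t)-\mathcal K_n|\le4/t$, and Proposition B.1 applies with $\gamma=0$. Finally,

$$\sigma_0^2=\int_0^1\log^2\frac p{1-p}\,dp=\frac{\pi^2}3,$$

the variance of the standard logistic law. ∎

**Proof of Corollary 2.** Write $D_\gamma=\gamma(1+V)$. Then $\mathbb P(V\ge i)=(1-\gamma)^i$ and $\gamma^2\,\mathbb EV^2=(1-\gamma)(2-\gamma)$. For two copies $V,V'$ coupled by opposite quantiles,

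$$\mathbb P(V\ge i,\ V'\ge j)=\big((1-\gamma)^i+(1-\gamma)^j-1\big)_+.$$

Hence

$$\sigma_\gamma^2=2(1-\gamma)(2-\gamma)-2\gamma^2\sum_{i,j\ge1}\big((1-\gamma)^i+(1-\gamma)^j-1\big)_+.$$

For $\gamma\ge1/2$ the sum vanishes. Since $\tau_n=\gamma n$, this gives the stated asymptotics.

It remains to maximize $\gamma\sigma_\gamma^2$. On $[1/2,1)$ it equals $2\gamma(1-\gamma)(2-\gamma)$, which decreases strictly from $3/4$. For $\gamma<1/2$, keeping only the term $i=j=1$ gives

$$\gamma\sigma_\gamma^2\le4\gamma-6\gamma^2+4\gamma^4.$$

This polynomial has derivative $4(1+\gamma)(1-2\gamma)^2$ and equals $3/4$ at $\gamma=1/2$. It is therefore strictly below $3/4$ on $(0,1/2)$. ∎

## C On the Gaussian Example

**Proof of Theorem 3.** The optimal coupling is the bivariate Gaussian with standard marginals and correlation $r\in(0,1)$, where $r/(1-r^2)=1/\varepsilon$. Its conditional laws are $\mathcal N(rx,1-r^2)$ and $\mathcal N(ry,1-r^2)$.

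*Step 1: the Sinkhorn map at infinity.* Let $\mathcal V$ be the space of bounded continuous $u$ such that, for every $z$, $u(y+z)-u(y)\to0$ as $y\to+\infty$. Write $u\simeq u'$ if $u-u'\to0$ at $+\infty$. Define $Uu(y)=u(r^2y)$. The operator $U$ preserves both $\mathcal V$ and $\simeq$.

For $u\in\mathcal V$, dominated convergence gives

$$\mathbb E[e^{u(Y)}\mid X=x]=e^{u(rx)}+o(1)\qquad(x\to+\infty).$$

A second application in (2) gives $S(u)\simeq Uu$. Since $S(u)$ is bounded and continuous, it belongs to $\mathcal V$.

By induction, a span method started at $u^0\in\mathcal V$ satisfies $u^n\simeq\sum_{j=0}^np_jU^ju^0$ for some real numbers $p_j$ with sum one. Setting $p_{-1}=p_{n+1}=0$, we obtain

$$\xi^n(y)=\sum_{j=0}^{n+1}(p_j-p_{j-1})\,u^0(r^{2j}y)+o(1)\qquad(y\to+\infty). \tag{C.1}$$

*Step 2: the initial potential.* Take signs $(e_i)_{i\ge1}$ in which every finite pattern occurs infinitely often. Choose a smooth $u^0$ with $|u^0|\le R$ and $u^0(r^{-2i})=Re_i$, which is Lipschitz as a function of $\log y$ on $y\ge1$. Then $u^0\in\mathcal V$. Put $g^0=g^\star+u^0$.

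For any coefficients $p_j$, there are arbitrarily large points $y=r^{-2i}$ at which every summand in (C.1) equals $R|p_j-p_{j-1}|$. Since $\xi^n$ is continuous,

$$\|\xi^n\|_\infty\ge R\sum_j|p_j-p_{j-1}|\ge2R\max_j|p_j|\ge\frac{2R}{n+1}. \tag{C.2}$$

This proves part 3.

*Step 3: $\gamma$-Sinkhorn and the flow.* For $\gamma$-Sinkhorn, $(p_j)$ is the law of a sum of independent Bernoulli$(\gamma_k)$ variables, which has variance $\Gamma_n$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $p^\ast=\max_jp_j$, with variance $\Gamma_n+1/12$.

Among densities bounded by $p^\ast$, the uniform density on an interval of length $1/p^\ast$ has the least variance. Hence $\Gamma_n+1/12\ge1/(12p^{\ast2})$, that is, $p^\ast\ge(1+12\Gamma_n)^{-1/2}$. With (C.2), this is the lower bound in part 1.

The upper bound follows from $\|\xi^n\|_\infty\le2R$ and from (1), applied to the ball of radius $R$ in $L^\infty(\nu)$. Part 2 follows by taking step-size $t/n$ and letting $n\to\infty$, using the Euler estimate in the proof of Corollary 1.

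Finally, long runs of equal signs show that each $\gamma$-Sinkhorn iterate $u^n$ takes values arbitrarily close to both $R$ and $-R$. Thus $\operatorname{osc}(u^n)=2R$, as used in the remark of Section 4. ∎
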